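# On the Necessity of De-regularization in Federated Ensemble Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble distillation lets clients in federated learning (FL) collaborate by exchanging predictions on $N_p$ unlabeled public inputs. Consider kernel ridge regression (KRR) with $m$ clients, $N$ samples per client, and a target of regularity $r\in[0,\frac12]$. Park, Hong and Hwang (2023) showed that one round attains the kernel-independent centralized rate if $m\le N^{2r+1-\epsilon}$. For $r>0$ and large $N_p$, they removed this restriction by iterating with a de-regularization step. We show that this step is necessary. In the worst case over kernels, distillation without it attains the rate only if $m=O(N^{2r+1})$, for any number of rounds, any $N_p$, and any hyperparameter schedule shared by the clients. For $N_p\ge mN/2$, we determine the worst-case risk up to constants in terms of the number of rounds and the strength of de-regularization. The obstruction persists for fixed kernels. For the Laplace kernel with uniform inputs on $[0,1]^d$, $d\ge2$, distillation without de-regularization needs $N_p$ of order $(m/N^{2r+1})^{d/(2r+2)}$, and this is sharp up to logarithms. This last result assumes $N_p\ge mN/2$ and a deterministic schedule whose final ridge parameter is at least $1/N_p$. Its proof rests on a log-majorization invariant of the distillation dynamics.

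## 1. Introduction

In distillation based FL (Li & Wang, 2019), each client predicts on a public dataset, a server averages the predictions, and each client retrains on its private data together with these pseudo labels. One hopes that repeating the procedure eventually spreads the knowledge of all clients.

Park et al. (2023) analyze this procedure for KRR. They obtain the centralized rate $(mN)^{-\frac{2r+1}{4r+4}}$ after one round when $m\le N^{2r+1-\epsilon}$. For larger $m$ they iterate, and the server applies a *de-regularization trick* that undoes the shrinkage caused by retraining. The trick is motivated by a one-client example in which repeated distillation turns the ridge parameter $\lambda$ into $\lambda/\alpha$. In that example, however, one could simply start from a smaller $\lambda$. It therefore remains open whether the trick is needed, or whether a well-tuned plain algorithm has the same guarantee.

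We show that tuning cannot replace it. A client can explain its labels by a function that vanishes on every public input, so the server never sees it. The cost of this memorization limits what the ensemble can learn, and the limit does not improve with $m$.

This work makes three contributions.

1. We construct a noiseless example on which plain distillation has risk at least of order $N^{-r-1/2}$, for every shared schedule and every number of rounds. The kernel depends on the sample sizes (Section 4.1).
2. For $N_p\ge mN/2$, we find the optimal worst-case risk of partially de-regularized distillation up to absolute constants, including the case $r=0$ (Section 4.2).
3. We prove a lower bound for general fixed kernels and a broad class of deterministic schedules (Sections 5.1–5.2). For Matérn kernels of smoothness $\nu<d/2$, it determines up to logarithms how much public data beyond $mN/2$ plain distillation needs to attain the rate above (Section 5.3).

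## 2. Related Works

**Knowledge Distillation in FL:** The closest works are Park et al. (2023; 2024), which give upper bounds. The latter proves a nearly minimax rate with a small public dataset for a gradient method. Its local training starts from the interpolant of the consensus, which plays the role of full de-regularization, so it is consistent with our lower bounds. Afonin & Karimireddy (2022) show that alternating distillation between two agents degrades, in a setting without public data. Dubey & Huo (2026) prove lower bounds caused by quantizing predictions. Our bounds hold with IID data and exact communication.

**Distributed Kernel Regression:** One-shot averaging tolerates only a limited number of machines (Zhang et al., 2013), and Liu et al. (2018) prove nearly matching limits for specific kernels. These results do not cover iterations or public data. Our upper bounds use a Nyström version (Rudi et al., 2015) of the proximal iteration studied by Su et al. (2021), and the agreement-constrained estimator of Predd et al. (2006).

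**Implicit Regularization:** Mobahi et al. (2020) and Borup & Andersen (2021) show that self-distillation amplifies the explicit ridge penalty. Our obstruction remains as that penalty tends to zero. We borrow the use of bump functions to bound interpolation norms from Rakhlin & Zhai (2019), and our toy kernel is a spiky-smooth kernel in the sense of Haas et al. (2023).

## 3. Backgrounds

### 3.1. Preliminaries and Notations

Let $\rho$ be a distribution on a compact subset of a Euclidean space. Let $k$ be a continuous positive semi-definite kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $(\mathbb H,\|\cdot\|)$. Write $k_x=k(x,\cdot)$, and let $L=\mathbf E[k_x\otimes k_x]$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For a positive operator $A$, put $\|h\|_A^2=\langle h,Ah\rangle$. Thus $\|h\|_L$ is the $L^2(\rho)$ norm.

Client $j$ holds IID samples $(x_{ji},y_{ji})_{i\le N}$. Its sampling operator $S_j$ maps $\mathbb H$ to $\mathbb R^N$ with the norm $|v|^2=\frac1N\sum_iv_i^2$. Put $L_j=S_j^*S_j$ and $L_X=\frac1m\sum_jL_j$.

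The public inputs $z_1,\dots,z_{N_p}$ are drawn independently from $\rho$. Their empirical covariance operator is $L_p$, with eigenvalues $\hat\mu_1\ge\hat\mu_2\ge\cdots$ padded by zeros. Let $P$ be the orthogonal projection onto $V=\operatorname{span}(k_{z_l})$, and let $P^\perp=I-P$.

**Assumption 3.1.** We have $y=f_0(x)+\varepsilon$ with $\mathbf E[\varepsilon|x]=0$ and $\mathbf E[\varepsilon^2|x]\le1$. Also $f_0=L^rg_0$ with $\|g_0\|\le1$, for a given $r\in[0,\frac12]$.

**Assumption 3.2.** $N_p\ge\max(2,mN/2)$.

A *problem* is a kernel together with a data distribution satisfying Assumption 3.1. For $m\ge3$, Assumption 3.2 follows from the condition $N_p\ge(m-1)N$ of Park et al. (2023). We write
$$\lambda_*=(mN)^{-\frac1{2r+2}},$$
so that the centralized rate is $\lambda_*^{r+1/2}$.

### 3.2. Problem Formulation

Start from $g^{-1}=0$. For $t=0,\dots,T$, compute
$$f_j^t=\operatorname*{argmin}_{h\in\mathbb H}\ a_t|S_jh-y_j|^2+b_t\|h-g^{t-1}\|_{L_p}^2+\|h-\theta_tPg^{t-1}\|^2,\qquad g^t=\frac1m\sum_jf_j^t. \tag{1}$$
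The update uses $g^{t-1}$ only through its values on the public inputs. Client $j$ outputs $f_j^T$ after $T\ge1$ communication rounds. The normal equation is
$$(a_tL_j+b_tL_p+I)f_j^t=a_tS_j^*y_j+(b_tL_p+\theta_tP)g^{t-1}. \tag{2}$$

By Lemma C.6 of Park et al. (2023), this is their update with distillation weight $\alpha$, ridge parameter $\lambda$ and de-regularization parameter $\lambda_0$, where
$$a=\alpha/\lambda,\qquad b=(1-\alpha)/\lambda,\qquad\theta=(1-\alpha)\lambda_0/\lambda .$$
Their pretraining is a round with $b_0=0$.

For $\delta\in[0,1]$, a **$\delta$-schedule** is any sequence with $a_t,b_t\ge0$ and $0\le\theta_t\le1-\delta$. We call it **plain** if $\delta=1$. Their Algorithm 1 is plain, and their de-regularized Algorithm 2, as tuned there, has $\delta=1/m$. Define
$$\Lambda_t=\min(t+1,1/\delta),\qquad\Lambda=\Lambda_T .$$
For plain schedules $\Lambda=1$. In general,
$$\max\{\Lambda_{t-1},\,1+(1-\delta)\Lambda_{t-1}\}\le\Lambda_t. \tag{3}$$

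## 4. Ensemble Distillation in the Worst Case

### 4.1. A Toy Example: Learning a Constant

Take a kernel that is a small constant plus a narrow spike. A client fits each label cheaply with a spike, and only a small fraction of the signal reaches the public inputs.

**Theorem 4.1.** *For all $m,N,N_p,T\ge1$ and $\delta\in[0,1]$, there is a noiseless problem with a constant target, depending only on $(m,N,N_p,\Lambda,r)$, such that every $\delta$-schedule satisfies*
$$\mathbf E\|f_j^T-f_0\|_L\ge\tfrac14(4N\Lambda)^{-r-1/2}\qquad(j=1,\dots,m).$$
*The schedule may depend on all the data and on the target.*

Appendix A.1 contains the proof. For plain schedules, one problem works for all $T$. The bound is uniform in $a_t$ and $b_t$, so sending the ridge parameter to zero does not substitute for de-regularization.

### 4.2. Optimal Convergence Rate

Apart from the usual statistical error, this is the only obstruction.

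**Theorem 4.2.** *Under Assumption 3.2, for all $T\ge1$ and $\delta\in[0,1]$,*
$$\inf_{\delta\text{-schedules}}\ \sup_{\text{problems}}\ \mathbf E\|f_j^T-f_0\|_L\ \asymp\ (mN)^{-\frac{2r+1}{4r+4}}+\Big(\frac{\delta+1/T}{N}\Big)^{r+\frac12},$$
*with absolute constants. The upper bound is attained by a schedule depending only on $(m,N,T,\delta,r)$.*

Appendix A.2 contains the proof. It follows that the centralized rate is attainable uniformly over problems exactly when
$$\min(T,1/\delta)=\Omega\Big((m/N^{2r+1})^{\frac1{2r+2}}\Big).$$

For plain schedules this means $m=O(N^{2r+1})$, whatever $T$ is. Hence the exponent $2r+1$ in the one-shot theorem of Park et al. (2023) cannot be raised, even by iterating with more public data.

With de-regularization, $mN/2$ public inputs suffice for every $r\in[0,\frac12]$. Their Theorem 5.5 excludes $r=0$ and requires at least $m^{7/3}$ public inputs. Our schedule differs from theirs: it uses the boundary values $b_t=0$ for $t<T$ and $a_T=0$.

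## 5. Ensemble Distillation with a Fixed Kernel

The spike in Theorem 4.1 narrows as $N_p$ grows. We now fix the kernel and assume that the Gram matrix of all inputs is almost surely invertible. Schedules in this section are deterministic.

### 5.1. An Invariant of the Dynamics

Define the **memorization cost** of $f\in\mathbb H$ as the quadratic form
$$M(f)=\frac1m\sum_j\min\{\|h\|^2:\ h(x_{ji})=f(x_{ji})\text{ for all }i,\ \ h(z_l)=0\text{ for all }l\}.$$
Let $G_tf$ be the ensemble $g^t$ obtained from noiseless labels of $f$. The map $G_t$ is linear.

**Lemma 5.1.** *The ensembles $g^t=G_tf$ satisfy*
$$\|g^t\|^2+b_t\|g^t\|_{L_p}^2\le\theta_t^2\|g^{t-1}\|^2+b_t\|g^{t-1}\|_{L_p}^2+M(f).$$

When $b_t$ varies, this inequality does not keep $\|g^t\|^2$ of order $M(f)$, because a round can trade one norm against the other. It does control volumes spanned by many targets at once. Let $s_i$ denote the $i$-th largest singular value.

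**Theorem 5.2.** *Consider a $\delta$-schedule with $b_t\ge\theta_t^2b_{t-1}$ for all $t\ge1$. Let $\Phi:\mathbb R^D\to\mathbb H$ be linear with $M(\Phi c)\le\sum_ic_i^2$ for all $c$. Then, for all $t$, $\beta\ge b_t$ and $n\le D$,*
$$\prod_{i\le n}s_i\big((I+\beta L_p)^{1/2}G_t\Phi\big)^2\le\Lambda_t^n\prod_{i\le n}(1+\beta\hat\mu_i).$$

Every plain schedule satisfies the hypothesis. Both statements are proved in Appendix B.1.

### 5.2. Lower Bound for General Kernels

Call a deterministic schedule **regular** if $b_t\ge\theta_t^2b_{t-1}$ for all $t\ge1$ and $b_T\le N_p$. A plain schedule is regular as soon as its last ridge parameter is at least $1/N_p$, with no restriction on earlier rounds. Under Assumption 3.2, the tuned schedules of Park et al. (2023) are regular.

**Theorem 5.3.** *Let $\sigma\ge1/N_p$, and let $n\ge\log\det(I+L/\sigma)$ be a positive integer with $\mu_{2n}>0$. Let $\psi_1,\dots,\psi_{2n}$ be $L^2(\rho)$-orthonormal eigenfunctions for $\mu_1,\dots,\mu_{2n}$. Put $\bar M=\frac1{2n}\sum_i\mathbf EM(\psi_i)$, and suppose $\Lambda\sigma\bar M\le10^{-6}$.*

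*Then, for every regular $\delta$-schedule, some target $f_0=\mu_{2n}^{r+1/2}\psi_i$ gives*
$$\mathbf E\|f_j^T-f_0\|_L\ge\tfrac18\mu_{2n}^{r+1/2}$$
*under any noise allowed by Assumption 3.1. The same holds, with $\Lambda=1$, for the limit $T\to\infty$ of a plain schedule with arbitrary constant parameters $(a,b)$ after round $0$.*

Appendix B.2 contains the proof.

### 5.3. Public Dataset Size for Matérn Kernels

Let $\rho$ be uniform on $[0,1]^d$, and let $k$ be a fixed Matérn kernel of smoothness $\nu\in(0,d/2)$. Put $\gamma=2\nu/d$. The Laplace kernel $e^{-\|x-x'\|_2}$ is the case $\nu=\frac12$. Let $\mathcal R$ be the supremum of $\mathbf E\|f_j^T-f_0\|_L$ over the targets and noises in Assumption 3.1.

**Theorem 5.4.** *Under Assumption 3.2, there are $c,C>0$ depending only on $k$ and $d$ such that the following hold.*

*(a) Every regular $\delta$-schedule satisfies $\mathcal R\ge c\,(\Lambda NN_p^\gamma)^{-r-1/2}$. So does every plain limit from Theorem 5.3.*

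*(b) Some regular plain schedule, with $T$ sufficiently large, satisfies*
$$\mathcal R\le C\max\Big\{\lambda_*,\ \frac{\log^2N_p}{NN_p^\gamma}\Big\}^{r+1/2}.$$

Appendix B.3 contains the proof. Thus regular plain distillation attains the rate $\lambda_*^{r+1/2}$ only if
$$N_p=\Omega\Big((m/N^{2r+1})^{\frac{d}{4\nu(r+1)}}\Big),$$
and under Assumption 3.2 this is sufficient up to logarithms.

For example, take the Laplace kernel with $d\ge3$, $r=\frac12$ and bounded $N$. Plain distillation needs about $m^{d/3}$ public inputs, while de-regularized distillation needs $O(m)$ by Theorem 4.2. Likewise, if $m=N^{2r+1+\epsilon}$ and $N_p$ is bounded by a fixed polynomial in $mN$, regular plain distillation misses the rate for the Laplace kernel in every sufficiently large fixed dimension.

## 6. Conclusions

We showed that private memorization limits plain ensemble distillation, and quantified how de-regularization, rounds and public data relax this limit. The results concern the update (1), with shared hyperparameters and uniform averaging, and do not cover arbitrary protocols. For Matérn kernels, we leave open the logarithmic gap, the number of rounds needed in Theorem 5.4(b), and the removal of the regularity condition. Part (b) also does not address the faster minimax rate specific to those kernels.

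## A. Proofs on Section 4

In the appendices, $X\lesssim Y$ means $X\le\zeta Y$, where $\zeta$ depends only on the inputs and each moment of $\zeta$ is bounded by a constant. These constants are absolute, except in Appendix B.3, where they may depend on $k$ and $d$. The relation is transitive by Hölder's inequality. We use it also for positive operators.

### A.1. Proof of Theorem 4.1

Let $\rho$ be uniform on the circle $\mathbb R/\mathbb Z$. Put $n=mN+N_p$ and $\mu=1/(4N\Lambda)$, and choose an irrational $\ell\in(0,1/(10n^2))$. Define
$$k(x,x')=\mu+\tfrac12\big(1-\operatorname{dist}(x,x')/\ell\big)_+,\qquad f_0\equiv y:=\mu^{r+1/2}.$$
All Fourier coefficients of $k$ are positive, so $k$ is strictly positive definite. Constants are eigenfunctions with eigenvalue $\mu+\ell/2$. Hence $\|g_0\|=y(\mu+\ell/2)^{-r-1/2}\le1$.

With probability at least $1-n^2\ell\ge0.9$, all inputs are more than $\ell$ apart. We work on this event. We show by induction that $g^t$ takes a single value $v_t$ on the public inputs, and that
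$$0\le v_t\le2\mu Ny\Lambda_t\le y/2. \tag{4}$$
This holds for $t=-1$.

For the inductive step, symmetry and uniqueness of the minimizer give $f_j^t=c\sum_ik_{x_{ji}}+e\sum_lk_{z_l}$, with $c,e$ independent of $j$. Put $q=\mu N_p+\frac12$. The function $f_j^t$ equals

- $w=\mu(Nc+N_pe)$ at distance more than $\ell$ from all inputs,
- $w+c/2$ at the private inputs of client $j$,
- $v_t=\mu Nc+qe$ at the public inputs.

Also $Pg^{t-1}=(v_{t-1}/q)\sum_lk_{z_l}$. Comparing coefficients in (2) gives
$$c=\frac{a_t}N\Big(y-w-\frac c2\Big),\qquad e=\frac{b_t}{N_p}(v_{t-1}-v_t)+\frac{\theta_tv_{t-1}}q .$$
With $\beta=b_tq/N_p$ and $\pi=\mu N_p/q\in[0,1]$, it follows that
$$v_t=\frac{\beta v_{t-1}+(\theta_tv_{t-1}+\mu Nc)}{1+\beta},\qquad w=(1-\pi)\mu Nc+\pi v_t. \tag{5}$$

In particular, $w=s\mu Nc+s'v_{t-1}$ for some $s,s'\in[0,1]$. The equation for $c$ becomes
$$c\Big(1+\frac{a_t}N\big(\tfrac12+s\mu N\big)\Big)=\frac{a_t}N(y-s'v_{t-1}),$$
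so $0\le c\le2y$. Now (3) and (5) give (4), and also $w\le y/2$.

The error of $f_j^T$ is therefore at least $y/2$ on a set of measure at least $1-2n\ell\ge0.9$. Its expected $L^2$ norm is at least $0.9^{3/2}y/2\ge y/4$. □

### A.2. Proof of Theorem 4.2

**Lower bound.** Since $1/\Lambda\asymp\delta+1/T$, Theorem 4.1 gives the second term. The first term follows from Assouad's standard argument.

Let $D=\lceil1/\lambda_*\rceil$. On the circle, take a translation-invariant kernel whose Fourier coefficients are positive, sum to at most $1$, and equal $1/(4D)$ at frequencies $1\le|l|\le D$. Use standard Gaussian noise and the targets
$$\omega\sum_{l=1}^D\pm\sqrt2\cos(2\pi lx),\qquad\omega=(4D)^{-r-1}.$$
These have $\|g_0\|^2=1/4$. Flipping one sign changes the data law by Kullback–Leibler divergence $2mN\omega^2\le1/8$, hence by total variation at most $1/4$.

For uniformly random signs, the Fourier coefficients of any estimator thus have $W$ wrong signs with $\mathbf EW\ge3D/8$. Its error is at least $\omega\sqrt W\ge\omega W/\sqrt D$. The expectation is at least $\frac38\omega\sqrt D\asymp\lambda_*^{r+1/2}$.

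**Upper bound.** Set
$$\lambda=\max\{\lambda_*,1/(N\Lambda)\},\quad\eta=1/\Lambda,\quad\theta=1-\eta,\quad a=\eta/\lambda .$$
Then $a\le N$, $\theta\le1-\delta$ and $1/T\le2\eta$. Use $(a_t,b_t,\theta_t)=(a,0,\theta)$ for $t<T$, and $(0,1/\lambda,0)$ for $t=T$. We verify the hypotheses of Lemma C.4.

Let $A_j=(I+aL_j)^{-1}$, $A=\frac1m\sum_jA_j$ and $K=A^{-1}-I$. Then
$$0\le I-A\le K\le aL_X, \tag{6}$$
where the last inequality is operator convexity of the inverse.

*Step 1: $aL\lesssim K+\eta I$.* Put $\Delta_j=a(L_j-L)$ and $\tilde A_j=(I+aL)^{1/2}A_j(I+aL)^{1/2}$, and let $\tilde A$ be the average of the $\tilde A_j$. The operator $\tilde A_j-I$ is unitarily equivalent to $-A_j^{1/2}\Delta_jA_j^{1/2}$. So both $\tilde A_j-I$ and $A_j-(I+aL)^{-1}$ have Hilbert–Schmidt norm at most $\|\Delta_j\|_{HS}$.

Apply Lemma C.2(a) within each client and then across clients. This gives
$$\|A-\mathbf EA\|+\|\tilde A-\mathbf E\tilde A\|\lesssim a/\sqrt{mN}\le\eta\le1 .$$
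Lemma C.3 gives $I-\mathbf EA\ge aL(2I+aL)^{-1}$ and $\mathbf E\tilde A\le2I$. Therefore
$$aL(2I+aL)^{-1}\lesssim K+\eta I,\qquad I+aL\lesssim K+I. \tag{7}$$

Split $h=h_1+h_2$ along the spectral subspaces $\{aL>1\}$ and $\{aL\le1\}$. The first bound in (7) gives
$$\|h_1\|^2+a\|h_2\|_L^2\lesssim\|h\|_{K+\eta I}^2 .$$
By (6) and (12) below, $\|h_2\|_K^2\lesssim a\|h_2\|_L^2+\eta\|h\|^2$. The second bound in (7) then gives
$$a\|h_1\|_L^2\lesssim\|h_1\|^2+\|h\|_K^2+\|h_2\|_K^2\lesssim\|h\|_{K+\eta I}^2 .$$
Adding the bounds for $h_1$ and $h_2$ proves the claim.

*Step 2: restriction to $V$.* Put $A_V=PA|_V$, $Q=A_V^{-1}-\theta I$, $f_\perp=P^\perp f_0$ and $w=A_V^{-1}PAf_\perp$.

For $u\in V$, let $h=AA_V^{-1}u$. Then $Ph=u$ and $(K+I)h=A_V^{-1}u\in V$. Hence
$$\|u\|_Q^2=\|h\|_{K+I}^2-\theta\|u\|^2\ge\|h\|_{K+\eta I}^2 .$$
Step 1 and (12) give $a\|u\|_{L_p+\lambda I}^2\le a\|h\|_{L_p+\lambda I}^2\lesssim\|u\|_Q^2$. Moreover, by (6),
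$$\langle u,w\rangle=\langle h,f_\perp\rangle=-\langle Kh,f_\perp\rangle\le\|u\|_Q\,\sqrt a\,\|f_\perp\|_{L_X}.$$
Thus
$$L_p+\lambda I\lesssim Q/a\ \text{ on }V,\qquad\|w\|_{Q^{-1}}^2\le a\|f_\perp\|_{L_X}^2. \tag{8}$$

*Step 3: the recursion.* Let $e_t=Pg^t-Pf_0$ and $\xi=\frac am\sum_jA_jS_j^*\varepsilon_j$. By (2), for $t<T$,
$$e_t=\theta A_Ve_{t-1}-\eta A_VPf_0-A_Vw+P\xi .$$
With $\Sigma=\sum_{i=0}^{T-1}(\theta A_V)^i$ and $e_{-1}=-Pf_0$, we obtain
$$e_{T-1}=-\big[(\theta A_V)^T+\eta\Sigma A_V\big]Pf_0-\Sigma A_Vw+\Sigma P\xi .$$
The operators $\Sigma$, $A_V$ and $Q$ commute, and
$$\Sigma A_V\le Q^{-1},\qquad(\theta A_V)^T\le\Sigma A_V/T\le2\eta Q^{-1},\qquad\Sigma\le I/\eta .$$
So the first two terms have $Q$-norms at most $3\eta\|Pf_0\|_{Q^{-1}}$ and $\|w\|_{Q^{-1}}$.

Given the inputs, $\operatorname{Cov}\xi\le\frac a{mN}\cdot\frac1m\sum_j(A_j-A_j^2)$. For $u\in V$, convexity gives $\frac1m\sum_j\|A_ju\|^2\ge\|A_Vu\|^2$. Hence $\operatorname{Cov}(P\xi)\le\frac a{mN}A_V(I-A_V)$. Using $\operatorname{tr}(I-A_V)\le a$ from (6),
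$$\mathbf E_\varepsilon\|\Sigma P\xi\|_Q^2\le\frac a{mN}\operatorname{tr}[\Sigma(I-A_V)]\le\frac{a^2}{mN\eta}=\frac a{mN\lambda}.$$

Together with (8), these bounds verify Lemma C.4 with $E=Q/a$ and $u=Pg^{T-1}$. The risk is $O(\lambda^{r+1/2})$, as required. □

## B. Proofs on Section 5

### B.1. Proofs of Lemma 5.1 and Theorem 5.2

*Proof of Lemma 5.1.* We use the standard three-point inequality for proximal steps, with the memorizing function as comparator. Let $J$ be the objective in (1), and let $h_j$ attain the $j$-th minimum defining $M(f)$. Since $J$ is quadratic with minimizer $f_j^t$,
$$J(h_j)\ge J(f_j^t)+\|f_j^t-h_j\|^2+b_t\|f_j^t-h_j\|_{L_p}^2 .$$
The function $h_j$ fits the labels and is orthogonal to $V$, so
$$J(h_j)=b_t\|g^{t-1}\|_{L_p}^2+\theta_t^2\|Pg^{t-1}\|^2+\|h_j\|^2 .$$
The three terms on the right of the inequality are at least $\|P^\perp f_j^t\|^2$, $\|Pf_j^t\|^2$ and $b_t\|f_j^t\|_{L_p}^2$, respectively. Average over $j$ and use convexity. □

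*Proof of Theorem 5.2.* We use the order $\prec$ of Lemma C.1, on sequences of length $D$. Put $\Gamma_t=G_t\Phi$. We prove by induction that, for all $p\ge0$ and $\beta\ge pb_t$,
$$\operatorname{eig}\big(\Gamma_t^*(pI+\beta L_p)\Gamma_t\big)\prec\big(\Lambda_t(p+\beta\hat\mu_i)\big)_i. \tag{9}$$
For $t=-1$ we have $\Gamma_{-1}=0$, so (9) holds for all $p,\beta\ge0$.

By Lemma 5.1,
$$\Gamma_t^*(I+b_tL_p)\Gamma_t\le\Gamma_{t-1}^*(\theta_t^2I+b_tL_p)\Gamma_{t-1}+I .$$
The hypothesis on the schedule lets us use (9) at time $t-1$ with $(p,\beta)=(\theta_t^2,b_t)$. Monotonicity of eigenvalues, Lemma C.1(b) and (3) then give
$$\operatorname{eig}\big(\Gamma_t^*(I+b_tL_p)\Gamma_t\big)\prec\big(1+\Lambda_{t-1}(\theta_t^2+b_t\hat\mu_i)\big)_i\prec\big(\Lambda_t(1+b_t\hat\mu_i)\big)_i .$$

Now let $\beta\ge pb_t$. The function $\varphi(x)=(p+\beta x)/(1+b_tx)$ is nondecreasing, and
$$(pI+\beta L_p)^{1/2}\Gamma_t=\varphi(L_p)^{1/2}\,(I+b_tL_p)^{1/2}\Gamma_t .$$
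Work in a finite-dimensional space containing $V$ and the range of $\Gamma_t$, padded to dimension at least $D$. There, the ordered eigenvalues of $\varphi(L_p)$ are $\varphi(\hat\mu_i)$. Lemma C.1(a) gives (9). The theorem is the case $p=1$. □

### B.2. Proof of Theorem 5.3

Let $\Psi c=\sum_{i\le2n}c_i\psi_i$, and let $\mathbf M$ be the matrix of the form $c\mapsto M(\Psi c)$. Put
$$U=L_p+I/N_p,\qquad\mathbf A=\Psi^*LG_T\Psi,\qquad\mathbf B=\Psi^*LU^{-1}L\Psi .$$
Thus $\mathbf A_{il}$ is the $L^2(\rho)$ inner product of $\psi_i$ and $G_T\psi_l$.

Lemma C.3 gives $\mathbf EU^{-1}\le(L/2+I/N_p)^{-1}$, so $\mathbf E\operatorname{tr}\mathbf B\le4n$. Concavity of $\log\det$ gives $\mathbf E\log\det(I+L_p/\sigma)\le n$. By Markov's inequality, with probability at least $1/2$,
$$\operatorname{tr}\mathbf B\le24n,\qquad\operatorname{tr}\mathbf M\le12n\bar M,\qquad\prod_{i\le n}(\hat\mu_i+1/N_p)\le\sigma^n\det(I+L_p/\sigma)\le(e^6\sigma)^n .$$

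On this event, put $\mathbf M_\epsilon=\mathbf M+\epsilon I$ and factor
$$\mathbf A=\big(\Psi^*LU^{-1/2}\big)\big(U^{1/2}G_T\Psi\mathbf M_\epsilon^{-1/2}\big)\mathbf M_\epsilon^{1/2}.$$
Apply Lemma C.1(a) to this product. Bound the outer factors by the arithmetic–geometric mean inequality. Bound the middle factor by Theorem 5.2, with $\Phi=\Psi\mathbf M_\epsilon^{-1/2}$ and $\beta=N_p\ge b_T$. Letting $\epsilon\downarrow0$,
$$s_n(\mathbf A)^2\le\Big(\prod_{i\le n}s_i(\mathbf A)^2\Big)^{1/n}\le24\cdot\Lambda e^6\sigma\cdot12\bar M\le\tfrac14 .$$

So some rank-$n$ orthogonal projection $\Pi$ satisfies $\|\Pi\mathbf A\|\le\frac12$. With the standard basis $(\mathbf e_i)$, Bessel's inequality gives
$$\frac n2\le\operatorname{tr}[\Pi(I-\mathbf A)]\le\sum_{i\le2n}\|(I-\mathbf A)\mathbf e_i\|_2\le\sum_{i\le2n}\|\psi_i-G_T\psi_i\|_L .$$
Taking expectations, some $i$ has $\mathbf E\|\psi_i-G_T\psi_i\|_L\ge1/8$.

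The target $f_0=\mu_{2n}^{r+1/2}\psi_i$ has $\|g_0\|=(\mu_{2n}/\mu_i)^{r+1/2}\le1$. Exchangeability of the clients, the triangle inequality and Jensen's inequality over the noise give
$$\mathbf E\|f_j^T-f_0\|_L\ge\mathbf E\|g^T-f_0\|_L\ge\mathbf E\|G_Tf_0-f_0\|_L\ge\tfrac18\mu_{2n}^{r+1/2}.$$

Finally, consider constant plain parameters. The linear part of the map $L_p^{1/2}g^{t-1}\mapsto L_p^{1/2}g^t$ is positive and satisfies
$$\frac1m\sum_jbL_p^{1/2}(aL_j+bL_p+I)^{-1}L_p^{1/2}\le\frac b{1+b}I. \tag{10}$$
Hence the iterates converge. Passing to the limit in Lemma 5.1 gives $\|G_\infty f\|^2\le M(f)$. Thus $\|G_\infty\Phi\|\le1$, and the conclusion of Theorem 5.2 holds for every $\beta\ge0$ with $\Lambda=1$. The argument above now applies unchanged. □

### B.3. Proof of Theorem 5.4

We use three standard facts about Matérn kernels on the cube.

- $\mathbb H$ consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10).
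- $\mu_i\asymp i^{-1-\gamma}$ (Edmunds & Triebel, 1996, Section 3.3.4).
- If $h\in\mathbb H$ vanishes on a set of fill distance $\varrho$, then $\|h\|_\infty\le C\varrho^\nu\|h\|$ (Arcangéli et al., 2007, Theorem 4.1).

**Part (a).** Fix $j$. Let $d_i\le\sqrt d$ be the distance from $x_{ji}$ to the nearest other point among the public inputs and the inputs of client $j$. Take a smooth $\phi$ supported in the open ball of radius $\frac12$, with $\phi(0)=1$. The function
$$h=\sum_ic_i\,\phi\big((\cdot-x_{ji})/d_i\big)$$
equals $c_i$ at $x_{ji}$ and vanishes on the public inputs.

Its summands have disjoint supports. So $\|h\|_{H^s}^2\le C\sum_ic_i^2d_i^{d-2s}$ for $s=0$ and $s=d$. Complex interpolation of the linear map $c\mapsto h$ extends this to $s=\nu+d/2$, giving $\|h\|^2\le C\sum_ic_i^2d_i^{-2\nu}$.

Since $N\le2N_p$, a union bound gives $\mathbf P(d_i\le u\mid x_{ji})\le CN_pu^d$. As $\gamma<1$, integrating gives $\mathbf E[d_i^{-2\nu}\mid x_{ji}]\le CN_p^\gamma$. With $c_i=f(x_{ji})$, we conclude that
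$$\mathbf EM(f)\le CNN_p^\gamma\|f\|_L^2. \tag{11}$$

Set $\sigma=c/(\Lambda NN_p^\gamma)$, with $c\le1$ so small that (11) implies $\Lambda\sigma\bar M\le10^{-6}$.

If $\sigma\ge1/N_p$, take $n=\lceil\log\det(I+L/\sigma)\rceil$. The eigenvalue decay gives $n\le C\sigma^{-1/(1+\gamma)}$, hence $\mu_{2n}\ge c'\sigma$. Theorem 5.3 gives the claim.

If $\sigma<1/N_p$, then $\sigma^{r+1/2}\le\sqrt{2/(mN)}$. Under standard Gaussian noise, the targets $\pm c''(mN)^{-1/2}\psi_1$ are admissible for small $c''$, and their data laws have total variation at most $\frac12$. Every estimator therefore has risk at least of order $(mN)^{-1/2}$ on one of them, which again gives the claim.

**Part (b).** Let $\lambda$ be the maximum in the statement, and put $a=1/\lambda$. Use $(a,b,0)$ for $t<T$, and $(0,1/\lambda,0)$ for $t=T$. This schedule is regular because $1/\lambda\le\sqrt{mN}\le N_p$.

*Step 1: a limiting estimator.* The rounds $t<T$ alternately minimize
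$$\frac1m\sum_j\Big[a|S_jf_j-y_j|^2+\|f_j\|^2+b\|f_j-g\|_{L_p}^2\Big]$$
over $(f_j)$ and $g$, starting from $g=0$. Comparing with the zero functions gives $\|g^t\|^2\le\frac am\sum_j|y_j|^2$.

By (10), the iterates converge as $t\to\infty$, and by convexity the limit minimizes this objective. All functions involved lie in the finite-dimensional span of the kernel sections at the inputs. As $b\to\infty$, these penalized minimizers therefore converge to the unique minimizer under the constraint $Pf_1=\dots=Pf_m=:u$.

The linear maps from labels to $Pg^{T-1}$ have norm at most $\sqrt a$ with respect to the root mean square norm. They converge almost surely, as $T\to\infty$ and then $b\to\infty$. The labels have conditional second moments at most $2$. By dominated convergence, $\mathbf E\|Pg^{T-1}-u\|^2$ can be made arbitrarily small, uniformly over targets and noises. The last round is nonexpansive, so it suffices to verify Lemma C.4 for $u$.

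*Step 2: its error.* Put $R_j=S_jP^\perp S_j^*$ and $W_j=\lambda(\lambda I+R_j)^{-1}$. Minimizing over $P^\perp f_j$ shows that $u\in V$ minimizes
$$\lambda\|u\|^2+\frac1m\sum_j\langle y_j-S_ju,\,W_j(y_j-S_ju)\rangle .$$
Let $H=\frac1m\sum_jS_j^*W_jS_j\le L_X$, $E=\lambda I+PH|_V$ and $\xi=\frac1m\sum_jS_j^*W_j\varepsilon_j$. With $f_\perp=P^\perp f_0$,
$$E(u-Pf_0)=-\lambda Pf_0+PHf_\perp+P\xi .$$
By Cauchy–Schwarz, $\|PHf_\perp\|_{E^{-1}}\le\|f_\perp\|_H\le\|f_\perp\|_{L_X}$. Also $\operatorname{Cov}\xi\le L_X/(mN)$, so $\mathbf E_\varepsilon\|P\xi\|_{E^{-1}}^2\le1/(mN\lambda)$. This proves (13).

*Step 3: the operator bound.* Let $\varrho$ be the fill distance of the public inputs. Dividing the cube into $l^d$ equal cells gives $\mathbf P(\varrho>\sqrt d/l)\le l^de^{-N_p/l^d}$. Hence $\varrho\lesssim(\log N_p/N_p)^{1/d}$. By the third fact above, $\sup_x\|P^\perp k_x\|^2\le\tau:=C\varrho^{2\nu}$.

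Condition on the public inputs, and apply Lemma C.2(b) to $Y_j=(N/\tau)P^\perp L_jP^\perp$. We have $\|Y_j\|=(N/\tau)\|R_j\|$. Since $L_pP^\perp=0$, also $\|\mathbf EY_j\|\le(N/\tau)\|L-L_p\|$. By Markov's inequality and a union bound, with conditional probability at least $1-e^{-s}$,
$$\max_j\|R_j\|\le2\|L-L_p\|+\frac\tau N\big(\log(3mN)+s\big).$$
By (12) and the choice of $\lambda$, this gives $\max_j\|R_j\|\lesssim\lambda$. Therefore $L_X\lesssim H$, and $L_p+\lambda I\lesssim E$ on $V$. Lemma C.4 completes the proof. □

## C. Auxiliary Lemmas

For nonincreasing nonnegative sequences, write $p\prec q$ if $\prod_{i\le n}p_i\le\prod_{i\le n}q_i$ for all $n$. This is weak log-majorization. The following inequalities are due to Horn and Weyl (Bhatia, 1997, Chapters II–IV). Part (b) uses that $\log(1+e^x)$ is convex and increasing.

**Lemma C.1.** *(a) For matrices $X,Y$, we have $(s_i(XY))_i\prec(s_i(X)s_i(Y))_i$. (b) If $p\prec q$, then $(1+p_i)_i\prec(1+q_i)_i$.*

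**Lemma C.2.** *(a) For IID centered random vectors $U_i$ in a Hilbert space and $q\ge2$,*
$$\mathbf E\Big\|\frac1n\sum_{i\le n}U_i\Big\|^q\le C_q\,n^{-q/2}\,\mathbf E\|U_1\|^q .$$
*(b) If $Y$ is a sum of $N$ independent positive operators, each of trace at most $1$, then $\mathbf Ee^{\|Y\|}\le3Ne^{2\|\mathbf EY\|}$.*

*Proof.* Part (a) is the Marcinkiewicz–Zygmund inequality. It follows from symmetrization and the Khintchine–Kahane inequality (Ledoux & Talagrand, 1991).

For (b), in finite dimension, Lemmas 3.4 and 5.8 of Tropp (2012) give $\mathbf E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbf EY}$. Subtract the dimension and use $e^x-1\le xe^x$. This gives $\mathbf Ee^{\|Y\|}-1\le2Ne^{2\|\mathbf EY\|}$. The general case follows by finite-dimensional compression and monotone convergence. □

If $\lambda\ge\lambda_*$, then $\lambda\ge(mN)^{-1/2}$. Under Assumption 3.2, part (a) in the Hilbert–Schmidt norm gives
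$$\|L_X-L\|+\|L_p-L\|\lesssim\lambda. \tag{12}$$
In particular, each of $L+\lambda I$, $L_X+\lambda I$ and $L_p+\lambda I$ is $\lesssim$ each of the others.

The next bound is in the spirit of the estimates in expectation of Mourtada & Rosasco (2022).

**Lemma C.3.** *Let $\hat L$ be the empirical covariance operator of $n$ IID inputs, and let $0<a\le n$. Then $\mathbf E(I+a\hat L)^{-1}\le(I+aL/2)^{-1}$.*

*Proof.* For all $v,w\in\mathbb H$,
$$\|v\|_{(I+a\hat L)^{-1}}^2\le\|v-a\hat Lw\|^2+a\|w\|_{\hat L}^2,$$
because the left side is the minimum of the right side over $w$. For deterministic $w$, we have $\mathbf E\|(\hat L-L)w\|^2\le\|w\|_L^2/n$. So the right side has mean at most $\|v-aLw\|^2+2a\|w\|_L^2$. For $w=(2I+aL)^{-1}v$, this equals $\|v\|_{(I+aL/2)^{-1}}^2$. □

**Lemma C.4.** *Let Assumptions 3.1 and 3.2 hold, let $\lambda\ge\lambda_*$, and put $f_\perp=P^\perp f_0$. Let $E$ be a positive definite operator on $V$, depending only on the inputs, with $L_p+\lambda I\lesssim E$ on $V$. Suppose $u\in V$ satisfies*
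$$\mathbf E_\varepsilon\|u-Pf_0\|_E^2\lesssim\lambda^2\|Pf_0\|_{E^{-1}}^2+\|f_\perp\|_{L_X}^2+\frac1{mN\lambda}. \tag{13}$$
*Then a round with parameters $(0,1/\lambda,0)$, applied to $u$, returns $f$ with $\mathbf E\|f-f_0\|_L^2=O(\lambda^{2r+1})$.*

*Proof.* Put $U=L_p+\lambda I$. By (12), and since $x^{2r}/(x+\lambda)\le\lambda^{2r-1}$,
$$\lambda^2\|Pf_0\|_{U^{-1}}^2+\lambda\|f_\perp\|^2=\lambda^2\|f_0\|_{U^{-1}}^2\lesssim\lambda^2\|f_0\|_{(L+\lambda I)^{-1}}^2\le\lambda^{2r+1}.$$
Also $\|f_\perp\|_{L_X}^2\lesssim\|f_\perp\|_U^2=\lambda\|f_\perp\|^2$, and $1/(mN\lambda)\le\lambda^{2r+1}$. Hence (13) gives $\mathbf E_\varepsilon\|u-Pf_0\|_U^2\lesssim\lambda^{2r+1}$.

By (2), $f-f_0=U^{-1}L_p(u-Pf_0)-\lambda U^{-1}f_0$. Therefore
$$\|f-f_0\|_L\lesssim\|f-f_0\|_U\le\|u-Pf_0\|_U+\lambda\|f_0\|_{U^{-1}} .$$
Squaring and taking expectations proves the claim. □
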